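\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Spp}{\mathcal{S}_{++}^{p}}
\newcommand{\Mpr}{\mathcal{M}^{p,r}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\hT}{\hat\Theta}
\newcommand{\hS}{\hat S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\ddiag}{ddiag}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Limits of Sparsity Regularization in Elliptical Graph Factor Models: A Sharp $p^{4/3}$ Threshold for Student-$t$ Graph Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
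\maketitle

\begin{abstract}
The dynamic elliptical graph factor model (\textsc{Degfm}) of Peng and Shen combines a Student-$t$ likelihood with a sparsity penalty, a rank constraint, and a geodesic temporal penalty. Its guarantees concern a localized and thresholded estimator, and they gain nothing from sparsity. We show that they cannot be raised to the level of the Gaussian graphical lasso, whose global minimizer selects a sparse graph on $p$ nodes from $\mathcal{O}(\log p)$ samples. For a graph with a single edge of correlation $\rho$, and $\nu$ degrees of freedom, we prove that
(i) the global minimizer of the $\ell_1$-penalized Student-$t$ likelihood has a sharp selection threshold at $N_\star\approx(0.105\,p^2/(\nu\rho))^{2/3}$ samples, even under oracle tuning;
(ii) for sample sizes well above $p\log p$ and below $N_\star$, it returns either no edge or at least $59.9\%$ of all possible edges, although a local minimizer has the correct graph; and
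(iii) coupling a fixed number of windows does not lower the threshold, and with fitted rank $r$ selection still fails below $\min\{r^{3/2},rp^{1/3}\}$ samples, up to logarithms.
We also prove that (iv) on a union of $r$ cliques, which satisfies the structural assumptions of \textsc{Degfm} and has only $2p$ free parameters, no tuning brings the squared error below order $pr/N$, where $N$ is the total sample size. All four effects arise because the estimator can weaken its own penalty by shrinking the overall scale of the precision matrix.
\end{abstract}

\section{Introduction}

Sparse precision matrices are a standard description of dependence in high-dimensional data. For Gaussian observations, the graphical lasso~\cite{fht} estimates a well-conditioned bounded-degree model from $N$ samples with squared Frobenius error $\mathcal{O}(p\log p/N)$~\cite{rblz}. Under an incoherence condition it selects the graph once $N\gtrsim\log p$~\cite{rwry}. For heavy-tailed observations, a common remedy is to keep the penalty and substitute the Student-$t$ likelihood. This gives the tlasso~\cite{fd}, elliptical graphical factor models~\cite{hf}, and their dynamic extension \textsc{Degfm}~\cite{ps}.

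\emph{Three possible improvements.} The theory of Peng and Shen~\cite{ps} differs from the Gaussian theory in three respects.
\emph{(i) Localization.} The estimator is confined to a neighborhood of the truth.
\emph{(ii) Thresholding.} The penalty is smoothed, and the graph comes from a separate thresholding step.
\emph{(iii) No gain from sparsity.} The error scales with the dimension $d_r\asymp pr$ of the rank-$r$ model, however sparse the graph is.
We show that (iii) is a property of the estimator itself. We also determine, with the exact constant, how many samples it costs to remove (i) and (ii) together in the simplest nontrivial example.

The starting point is \cite[Prop.~V.3]{ps}: along the direction that rescales the whole matrix, the Student-$t$ loss has curvature of order only $\nu/p$. There, this fact affects the constants of an upper bound. We show that it changes the minimizer, because the $\ell_1$ penalty is proportional to the very scale that the likelihood fails to hold in place.

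\emph{Closest works and positioning.} Table~\ref{tab} summarizes the comparison. The tlasso of Finegold and Drton~\cite{fd} is supported by algorithms and simulations, and Hejn\'y \emph{et al.}~\cite{hej} give fixed-dimensional asymptotics for penalized $t$ losses. We know of no earlier high-dimensional lower bound specific to these estimators.

Several ingredients of the mechanism are known. Tyler's loss is exactly scale invariant~\cite{tyler}, and the unpenalized $t$ estimator satisfies an exact scale equation~\cite{ktv}. The $\ell_1$ penalty is not geodesically convex~\cite{dt}, and its interaction with an unknown scale was discussed for regression in~\cite{sbg}. General results on nonconvex M-estimators assume restricted strong convexity and a side constraint~\cite{lw}. Other failures of $\ell_1$ graph selection come from nearly collinear variables~\cite{hei} or from Laplacian constraints, which can make the estimate a complete graph~\cite{ycp}. Our main example is well conditioned and unconstrained.

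Technically, we need a global lower bound on a Tyler-type loss that has the exact leading constant near the truth. Expansion properties of random frames were used for Tyler's estimator in~\cite{fm,lr}. We combine one such property with the contraction argument for $f$-divergences of~\cite{cohen}. Our bound on a soft-thresholded scatter matrix follows the method of~\cite{dm}.

\begin{table}[!h]
\centering
\caption{Graph recovery by penalized likelihood (fixed $\nu$ and edge strength).}
\label{tab}
\begin{tabular}{lllll}
\toprule
Work & Loss & Minimizer & Graph obtained by & Sample size\\
\midrule
\cite{rwry} & Gaussian & global & support & $\mathcal{O}(\log p)$ suffices\\
\cite{ps} & Student-$t$ & localized & thresholding & polynomial in $p$ suffices\\
This paper & Student-$t$ & global & support & sharp threshold of order $p^{4/3}$ for one edge\\
\bottomrule
\end{tabular}
\end{table}

\emph{Contributions.}
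\begin{itemize}
\item \emph{Selection.} We find the sharp threshold and show that the regularization path jumps from the empty graph to a dense one below it (Theorem~\ref{thm:main}).
\item \emph{Coupling and rank.} We extend the lower bound to every temporal weight (Corollary~\ref{cor:time}), to rank-constrained fits, and to samples smaller than $p$ (Theorem~\ref{thm:rank}).
\item \emph{Estimation.} In the setting of~\cite{ps}, we show that the factor $d_r$ cannot be replaced by a sparse parameter count (Theorem~\ref{thm:rate}).
\end{itemize}

Section~\ref{sec:pre} collects background, Section~\ref{sec:prob} defines the objective and the two examples, Section~\ref{sec:th} states the results, and Section~\ref{sec:end} concludes. The appendices contain the proofs.

\paragraph{Notation}
$\Spp$ is the positive definite cone and $\ip{A}{B}=\tr(A^\top B)$. The diagonal and off-diagonal parts of $A$ are $\ddiag A$ and $\off A$. We write $\|A\|_1=\sum_{j\ne k}|A_{jk}|$, and $\|\cdot\|_F$, $\|\cdot\|_\op$, $\|\cdot\|_*$, $\|\cdot\|_{\max}$ for the Frobenius, spectral, nuclear, and entrywise maximum norms. The \emph{graph} of $\Theta$ is the support of $\off\Theta$. Scalar functions act on symmetric matrices through their eigenvalues, and $\av$ denotes an average over samples. Limits are taken as $p\to\infty$ with $\nu\ge1$ and $\rho\in(0,1/2]$ fixed. Positive constants $c,C$ may depend on these and on other quantities declared fixed. ``With high probability'' means with probability tending to one.

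\section{Preliminaries}
\label{sec:pre}

\subsection{The Student-$t$ Loss}
A vector $x\sim t_\nu(0,\Sigma)$ can be written as
\begin{equation}
x=\sqrt{\nu/\xi}\;\Sigma^{1/2}s,\qquad \xi\sim\chi^2_\nu/\chi^2_p,
\label{eq:rep}
\end{equation}
where $s$ is uniform on the unit sphere, and $s$ and the two $\chi^2$ variables are independent. For a sample $(x_i)$, define the loss and the weighted scatter matrix
\[
\cL(\Theta)=-\log\det\Theta+(p+\nu)\av\log(\nu+x_i^\top\Theta x_i),\qquad
\hS(\Theta)=\av\frac{(p+\nu)\,x_ix_i^\top}{\nu+x_i^\top\Theta x_i}.
\]
Then $\nabla\cL(\Theta)=\hS(\Theta)-\Theta^{-1}$, and concavity of the logarithm gives
\begin{equation}
\cL(\Theta')-\cL(\Theta)\le\ip{\hS(\Theta)}{\Theta'-\Theta}-\log\det(\Theta^{-1}\Theta').
\label{eq:mm}
\end{equation}

\subsection{Exact Screening}
Let $\lambda>0$. The graph of the minimizer of $\ip{S}{\Theta}-\log\det\Theta+\lambda\|\Theta\|_1$ has the same connected components as the graph $\{|S_{jk}|>\lambda\}$~\cite{wfs,mh}. By~\eqref{eq:mm}, a local minimizer $\hT$ of $\cL+\lambda\|\cdot\|_1$ on $\Spp$ solves this convex problem with $S=\hS(\hT)$. So the same \emph{screening rule} applies to $\hT$.

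\subsection{Affine-Invariant Geometry}
The distance $d(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_F$ is invariant under congruence. The geodesic midpoint $A\#B$ is symmetric in $A,B$, is equivariant under congruence, and satisfies~\cite[Chs.~4 and~6]{bhatia}
\begin{equation}
A\#B\preceq\tfrac12(A+B),\quad \det(A\#B)=\sqrt{\det A\det B},\quad
d(A\#B,A'\#B')\le\tfrac12d(A,A')+\tfrac12d(B,B').
\label{eq:mean}
\end{equation}

\section{Problem Formulation}
\label{sec:prob}

\subsection{Data Model and Objective}
We observe $T$ windows of $n$ samples each. All $N=nT$ samples are i.i.d.\ $t_\nu(0,\Sigma)$, and $\Theta^\star=\Sigma^{-1}$. The truth is thus static, which is the most favorable case for temporal pooling. With $\cL_t$ and $\hS_t$ computed from window $t$, the \textsc{Degfm} objective is
\begin{equation}
F(\Theta_1,\dots,\Theta_T)=\sum_{t=1}^T\bigl[\cL_t(\Theta_t)+\lambda h_\varepsilon(\Theta_t)\bigr]+\mu\sum_{t=1}^{T-1}d^2(\Theta_t,\Theta_{t+1}),
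\label{eq:F}
\end{equation}
where $h_\varepsilon(\Theta)=\sum_{j\ne k}\varepsilon\log\cosh(\Theta_{jk}/\varepsilon)$ and $h_0=\|\cdot\|_1$. Up to an additive constant this is twice the objective of~\cite{ps}, with $\lambda$ and $\mu$ doubled. Each $\Theta_t$ ranges over the relative closure of their low-rank-plus-diagonal class,
\[
\Mpr=\{L+D\succ0:\ L\succeq0,\ \rank L\le r,\ D\succeq0\text{ diagonal}\}.
\]
Note that $\mathcal{M}^{p,p}=\Spp$. The \emph{pooled objective} is $f=\cL+\lambda\|\cdot\|_1$, computed from all $N$ samples. It is the case $\varepsilon=0$ of~\eqref{eq:F} with $T=1$ or $\mu=\infty$. For $r=p$ it is the tlasso with an unpenalized diagonal.

\subsection{Two Examples}
\begin{example}[One edge]
\label{ex:edge}
$\Sigma=I+\rho(e_1e_2^\top+e_2e_1^\top)$. The true graph is the single edge $\{1,2\}$.
\end{example}
This graph is easy to find. Since $\mathbb{P}(x_jx_k>0)=\frac12+\frac1\pi\arcsin\Sigma_{jk}$, counting sign agreements identifies it from $\mathcal{O}(\rho^{-2}\log p)$ samples.

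\begin{example}[Disjoint cliques]
\label{ex:clique}
Split the nodes into $r$ groups of size $k=p/r\ge3$. Let $P$ be the orthogonal projector onto vectors that are constant on each group, and let $\Theta^\star=I+P$.
\end{example}
Here the factor part has rank exactly $r$, unit eigenvalues, and coherence $1/k\le1/3$. The structural assumptions of~\cite{ps} therefore hold with absolute constants. The submodel with one factor per clique has $2p$ parameters.

\subsection{The Cost of Rescaling}
\begin{lemma}
\label{lem:scale}
For $\Theta\succ0$, $W\succeq0$, and $y\ge1$,
\[
\cL\bigl((\Theta+W)/y\bigr)-\cL(\Theta+W)\le(y-1)\bigl(p+\nu-\ip{\hS(\Theta)}{\Theta}\bigr).
\]
\end{lemma}
\begin{proof}
Put $Q_i=x_i^\top(\Theta+W)x_i\ge x_i^\top\Theta x_i$. The left side equals
\[
-\nu\log y+(p+\nu)\av\log\Bigl(1+\frac{(y-1)\nu}{\nu+Q_i}\Bigr).
\]
Now use $\log(1+u)\le u$ and $(p+\nu)\av\frac{\nu}{\nu+x_i^\top\Theta x_i}=p+\nu-\ip{\hS(\Theta)}{\Theta}$.
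\end{proof}
At the unpenalized estimator the last factor equals $\nu$. Dividing the matrix by $y$ then costs at most $\nu y$ in every dimension, and it divides the penalty by $y$. For the Gaussian loss, even $y=2$ costs order $p$.

\section{Theoretical Analysis}
\label{sec:th}
Each lower bound below holds on one event simultaneously for all tuning parameters. It therefore covers cross-validation, information criteria, and oracle tuning.

\subsection{A Sharp Threshold for Graph Selection}
For a standard normal $g$, let $m(\tau)=\E(|g|-\tau)_+^2$. This is a convolution of log-concave functions, so $\tau m(\tau)$ is strictly log-concave on $(0,\infty)$ and has a unique maximizer $\tau_\star$. Put
\[
c_\star=\tau_\star m(\tau_\star),\qquad \pi_\star=\mathbb{P}(|g|>\tau_\star),\qquad
N_\star=\Bigl(\frac{c_\star\,p^2}{2\nu\rho}\Bigr)^{2/3}.
\]
Numerically, $\tau_\star\approx0.5255$, $c_\star\approx0.2099$, and $\pi_\star\approx0.5992$.

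\begin{theorem}[Sharp threshold]
\label{thm:main}
Consider Example~\ref{ex:edge} and the pooled objective $f$ on $\Spp$. Fix $\delta\in(0,1)$ and let $N/(p\log p)\to\infty$. With high probability, $f$ attains its minimum for every $\lambda\ge0$, and the following hold.
\begin{enumerate}
\item[(i)] If $N\le(1-\delta)N_\star$, then for every $\lambda\ge0$, every global minimizer has either no edge or at least $(\pi_\star-o(1))\binom p2$ edges.
\item[(ii)] If $N\ge(1+\delta)N_\star$ and $\lambda=\rho/(1+\delta)$, then every global minimizer has exactly the true graph.
\item[(iii)] For any fixed $\lambda\in(0,\rho)$, on either side of the threshold, some local minimizer has exactly the true graph.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:A} and~\ref{app:B}.
\end{proof}

\emph{Interpretation.} Dividing the matrix by $y$ lowers the effective penalty to $\lambda/y=:\tau/\sqrt N$, at a cost of about $\nu y=\nu\lambda\sqrt N/\tau$. In return, soft-thresholding $p^2$ noise entries of size $N^{-1/2}$ lowers the objective by about $p^2m(\tau)/(2N)$. Some $\tau$ makes this exchange profitable exactly when $\lambda$ is below
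\begin{equation}
\lambda_0:=\frac{c_\star\,p^2}{2\nu N^{3/2}}=\rho\,(N_\star/N)^{3/2}.
\label{eq:l0}
\end{equation}
The true edge survives in a sparse fit only when $\lambda<\rho$. The useful range $(\lambda_0,\rho)$ is empty until $N$ reaches $N_\star$. By (iii), below the threshold a global solver selects a worse graph than a well-initialized local one.

\subsection{Temporal Coupling}
Part (ii) shows that full pooling succeeds above $N_\star$. No finite temporal weight succeeds below it.

\begin{corollary}
\label{cor:time}
In Example~\ref{ex:edge}, fix $T$ and $\delta$. Let $n/(p\log p)\to\infty$ and $nT\le(1-\delta)N_\star$. With high probability, for all $\lambda,\mu\ge0$, no global minimizer of~\eqref{eq:F} with $\varepsilon=0$ and $r=p$ has the true graph in every window.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

\subsection{Rank Constraints and Small Samples}
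\begin{theorem}[Selection under a rank constraint]
\label{thm:rank}
There is $c>0$ with the following property. In Example~\ref{ex:edge}, let $(\log p)^{26}\le r\le p$ and
\[
1\le N\le\min\bigl\{r^{3/2}(\log p)^{-13},\ c\,r\,p^{1/3}\bigr\}.
\]
With high probability, for every $\lambda\ge0$, no global minimizer of $f$ on $\Mpr$ has the true graph.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:C}.
\end{proof}

For $r=p$, Theorems~\ref{thm:main} and~\ref{thm:rank} together exclude selection at every sample size $N\le(1-\delta)N_\star$. The minimizers in Theorem~\ref{thm:main}(ii) lie in $\mathcal{M}^{p,1}$, so that part holds under any rank constraint. The order $p^{4/3}$ is thus exact whenever $r$ is proportional to $p$.

\subsection{Sparsity Does Not Improve the Estimation Rate}
We now allow any smoothing $\varepsilon$ and any number of windows, and we fit the true rank. Let $\mathcal{G}_t$ be the gradient in $\Theta_t$ of the temporal sum in~\eqref{eq:F}. A sequence $\hT_t=\hat L_t+\hat D_t\in\Mpr$ is \emph{critical} if there are subgradients $\Gamma_t\in\partial h_\varepsilon(\hT_t)$ such that
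\begin{equation}
M_t:=\hS_t(\hT_t)-\hT_t^{-1}+\lambda\Gamma_t+\mu\mathcal{G}_t
\quad\text{satisfies}\quad M_t\hat L_t=0,\qquad \ddiag(M_t)\hat D_t=0.
\label{eq:crit}
\end{equation}
Every zero of the Riemannian gradient of~\cite{ps} is critical in this sense.

\begin{theorem}[No gain from sparsity]
\label{thm:rate}
In Example~\ref{ex:clique}, let $n\ge pr\log(pT)$. With high probability, for all $\lambda,\mu,\varepsilon\ge0$, every critical sequence with $F(\hT)\le F(\Theta^\star,\dots,\Theta^\star)$ satisfies
\[
\frac1T\sum_{t=1}^T\|\hT_t-\Theta^\star\|_F^2\ \ge\ c\,\frac{pr}{nT},
\]
where $c>0$ depends only on $\nu$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:D}.
\end{proof}

The theorem covers the interior localized minimizers of~\cite[Thm.~V.5]{ps}. It shows that the factor $d_r/(nT)$ in their pooled bound~\cite[Cor.~V.7]{ps} is necessary at this single sparse matrix, however large $n$ is. For disjoint triangles the lower bound has order $p^2/N$. The graphical lasso on Gaussian data with the same precision matrix achieves $\mathcal{O}(p\log p/N)$~\cite{rblz}.

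\section{Discussion and Conclusion}
\label{sec:end}
Replacing the Gaussian loss by the Student-$t$ loss does not preserve the benefits of an $\ell_1$ penalty. With one edge, the global minimizer shrinks its scale in order to fit noise, and selection requires $(1+o(1))N_\star\asymp p^{4/3}$ samples. With many edges, any penalty strong enough to reduce the variance biases the scale by at least as much. Guarantees of Gaussian type therefore require a change to the estimator, for instance fixing the scale before penalizing.

\paragraph{Limitations and future directions}
First, the selection results concern the support of global minimizers. They do not contradict the thresholded guarantee of~\cite{ps}, and they do not say which minimizer a given solver reaches. Second, the exact constant is proved only without a rank constraint, and we have no matching upper bound for $r=o(p)$. Third, Corollary~\ref{cor:time} keeps $T$ fixed. Fourth, the powers of $\log p$ in Theorem~\ref{thm:rank} are not optimized.

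\appendices

\section{Global Bounds on the Pooled Objective}
\label{app:A}
Throughout this appendix we consider Example~\ref{ex:edge} with $N/(p\log p)\to\infty$. Put
\[
G=p^2/N,\qquad \eta=(p\log p/N)^{1/4}\to0,\qquad Z=p\av s_is_i^\top-I.
\]
Let $\Omega$ be the set of ordered pairs $j\ne k$ with $j,k\ge3$. Let $Z_0$ be $Z$ with its entries in $\Omega$ set to zero. For $\tau\ge0$, let $A^\tau$ vanish outside $\Omega$ and have entries $\operatorname{sign}(Z_{jk})(|Z_{jk}|-\tau/\sqrt N)_+$ on $\Omega$. Define $m_p(\tau)=\|A^\tau\|_F^2/G$.

\subsection{Probabilistic Lemma}
\begin{lemma}
\label{lem:event}
With high probability the following hold, with deterministic $o(1)$ terms.
\begin{enumerate}
\item[(a)] $\av p\xi_i=\nu+o(1)$, $\av(p\xi_i)^2\le C$, $\av\log(1/\xi_i)\le2\log p$, and $\max_j\av p^2s_{ij}^4\le4$.
\item[(b)] $\|Z\|_\op+\sup_\tau\|A^\tau\|_\op\le C\sqrt{p/N}$ and $\|Z_0\|_F\le\eta^2$.
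\item[(c)] $p\av(s_i^\top Bs_i-\tr B/p)^2\le o(1)\|B\|_F^2$ for all symmetric $B$.
\item[(d)] $p\av\min\{(u^\top s_i)^2,(v^\top s_i)^2\}\ge1/200$ for all unit vectors $u,v$.
\item[(e)] The empirical law of $(\sqrt NZ_{jk})_{\Omega}$ tends weakly to $\mathcal{N}(0,1)$, and $\sup_\tau(1+\tau)|m_p(\tau)-m(\tau)|=o(1)$.
\item[(f)] Suppose $N\le p^2$. For each fixed $\vartheta>0$ and all large $p$, every $W$ with $\rank W\le1+p\eta/\log p$ and $\|W\|_\op\le2p$ satisfies $\sqrt N|Z_{jk}-W_{jk}|\le\vartheta$ on at most $C\vartheta p^2$ pairs of $\Omega$. Here $C$ is absolute.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from Chebyshev's inequality, with a union bound over $j$. Since $\E\|Z_0\|_F^2\le Cp/N$, Markov's inequality bounds $Z_0$. The standard bound for isotropic sub-Gaussian vectors~\cite{ver} gives $\|Z\|_\op\le C\sqrt{p/N}$.

For (c), regard $s_is_i^\top-I/p$ as vectors. They have norm at most one and covariance at most $2p^{-2}$ times the identity. By the matrix Chernoff inequality~\cite{tropp}, for any $u\ge p$, with probability at least $1-1/u$,
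\begin{equation}
p\av(s_i^\top Bs_i-\tr B/p)^2\le C\Bigl(\frac1p+\frac{p\log u}{N}\Bigr)\|B\|_F^2\quad\text{for all symmetric }B.
\label{eq:gram}
\end{equation}

For (d), each slab $\{p(u^\top s)^2<1/100\}$ has probability below $1/10$ for large $p$, and slabs have VC dimension $\mathcal{O}(p)$. By the uniform law of large numbers~\cite{ver}, no slab contains more than $N/4$ samples. So at least half of the samples avoid the slabs of both $u$ and $v$.

The remaining claims use concentration. Let $X$ have rows $\sqrt p\,s_i^\top$. A $b$-Lipschitz function of $X$ deviates from its mean by $t$ with probability at most $2e^{-ct^2/b^2}$~\cite{ledoux}. Let $\tilde X$ be the Frobenius projection of $X$ onto $\{\|X\|_\op\le2\sqrt N\}$. It equals $X$ with high probability, so we may replace $Z$ by $\tilde X^\top\tilde X/N-I$. This matrix is a $4/\sqrt N$-Lipschitz function of $X$.

Changing signs of columns shows that $\E A^\tau=0$. For a unit vector $u$, the variable $u^\top A^\tau u$ is $4/\sqrt N$-Lipschitz. A net of the sphere gives $\|A^\tau\|_\op\le C\sqrt{p/N}$ with probability at least $1-e^{-p}$. We have $\|A^\tau-A^{\tau'}\|_F\le p|\tau-\tau'|/\sqrt N$, and $A^\tau=0$ for $\tau\ge C\sqrt p$. A union bound over $\mathcal{O}(p)$ values of $\tau$ finishes (b).

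The entries $\sqrt NZ_{jk}$, $j\ne k$, are identically distributed, asymptotically standard normal, and bounded in $L^4$. For a bounded Lipschitz $\chi$, the sum $\sum_\Omega\chi(\sqrt NZ_{jk})$ is $\mathcal{O}(p)$-Lipschitz. Hence the empirical law converges weakly in probability, together with its third absolute moment. Since $\tau(|x|-\tau)_+^2\le|x|^3\mathbf{1}\{|x|>\tau\}$, part (e) follows.

For (f), the admissible matrices have a Frobenius net of radius $\vartheta/\sqrt N$. The logarithm of its size is $\mathcal{O}((1+p\eta/\log p)\,p\log p)=o(p^2)$. Take a $1/\vartheta$-Lipschitz $\chi$ between the indicators of $[-2\vartheta,2\vartheta]$ and $[-3\vartheta,3\vartheta]$. For a net point $W$, the sum $\sum_\Omega\chi(\sqrt N(Z_{jk}-W_{jk}))$ has mean at most $3\vartheta p^2$ for large $p$, and it is $4p/\vartheta$-Lipschitz. It exceeds $4\vartheta p^2$ with probability at most $2e^{-c\vartheta^4p^2}$. Take a union bound over the net, and then a diagonal argument over $\vartheta=1,\frac12,\frac14,\dots$.
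\end{proof}

From now on we argue deterministically on this event.

\subsection{Scale and Shape}
Write $\Theta=y^{-1}\Sigma^{-1/2}V\Sigma^{-1/2}$ with $y>0$. Put $E=V-I$, $q_i=s_i^\top Vs_i$, and $\phi(x)=x-1-\log x$. By~\eqref{eq:rep}, after subtracting from $f$ a constant that depends only on the data,
\begin{equation}
f=-\log\det V+(p+\nu)\av\log q_i+\Psi+\lambda\|\Theta\|_1,\qquad
\Psi:=-\nu\log y+(p+\nu)\av\log(1+\xi_iy/q_i).
\label{eq:f}
\end{equation}
Also $p\av(q_i-1)=\ip ZE+\tr E$. Suppose that $V\succeq cI$ and $\av|q_i-1|=o(1)$. Then $\av p\xi_i/q_i=\nu+o(1)$ by (a) and Cauchy--Schwarz. So $\log x\le x-1$ gives the upper bound
\begin{equation}
f\le\ip ZE+\tr\phi(V)+\nu\bigl((1+o(1))y-\log y\bigr)+\lambda\|\Theta\|_1+o(1).
\label{eq:up}
\end{equation}

For lower bounds we normalize $\tr V=p$, which determines $y$ and $V$ from $\Theta$. Put
\[
K=\tr\phi(V),\qquad J=p\av\phi(q_i),\qquad \tau=\lambda\sqrt N/y,
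\]
and let $E_0$ be $E$ with its eigenvalues clipped to $[-\eta,\eta]$. Since $|\ip ZE|\le2p\|Z\|_\op=o(p)$, equation~\eqref{eq:f} becomes
\begin{equation}
f=\ip ZE+K-(1+\nu/p)J+\Psi+\lambda\|\Theta\|_1+o(1).
\label{eq:f2}
\end{equation}

\begin{lemma}[Master inequality]
\label{lem:master}
Uniformly in $\Theta\in\Spp$ and $\lambda\ge0$,
\begin{align}
f&\ge\Psi+cK-CG\,m_p(\tau)-o(1),\label{eq:M1}\\
f&\ge\Psi-(\tfrac12+o(1))G\,m_p(\tau)+\tfrac18\|E_0+A^\tau\|_F^2-o(1).\label{eq:M2}
\end{align}
If $\Theta$ vanishes on $\Omega$, then~\eqref{eq:M1} holds without the term in $m_p$. For fixed $C_0$, the set $\{f\le C_0\}$ is compact, and on it
\begin{equation}
K\le C(G+\log p),\qquad y\le C(G+1),\qquad \Psi\ge\nu\bigl((1-o(1))y-\log y\bigr).
\label{eq:M3}
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1 (contraction).} Let $\kappa_\gamma(x)=(x-\gamma)_+$ for $\gamma\ge1$ and $\kappa_\gamma(x)=(\gamma-x)_+$ for $\gamma<1$. Then $\phi=\int_0^\infty\kappa_\gamma\,\gamma^{-2}d\gamma$.

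Fix $\gamma$, and put $B=\kappa_\gamma(V)$ and $B'=|V-\gamma I|-B$. Both are positive semidefinite, and $\tr V=p$ implies $\tr B'\ge\tr B$. Moreover,
\[
\kappa_\gamma(q_i)=s_i^\top Bs_i-\min\{s_i^\top Bs_i,\ s_i^\top B's_i\}.
\]
If $B\ne0$, write $B/\tr B$ and $B'/\tr B'$ as mixtures of rank-one projectors. Concavity of the minimum, (b), and (d) give, with $c_0=1/400$,
\begin{equation}
p\av\kappa_\gamma(q_i)\le(1+\|Z\|_\op-2c_0)\tr B\le(1-c_0)\tr\kappa_\gamma(V).
\label{eq:contr}
\end{equation}
This is trivial if $B=0$.

\emph{Step 2 (exact constant near the identity).} Write $\phi=\phi_0+\phi_1$, where $\phi_0$ is the part of the integral over $|\gamma-1|\le\eta$. On all of $\R$, the function $\phi_0$ is $2\eta$-Lipschitz and satisfies $\phi_0(1+a)\le a^2$.

Split $E=E'+E''$ with $E''=(E-I)_+$. Comparing eigenvalues gives $\|E'\|_F^2+\tr E''\le CK$. Since $\tr E=0$,
\[
q_i-1=(s_i^\top E's_i-\tr E'/p)+(s_i^\top E''s_i-\tr E''/p).
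\]
Apply (c) to the first bracket and the Lipschitz bound to the second:
\[
p\av\phi_0(q_i)\le o(1)\|E'\|_F^2+6\eta\tr E''=o(1)K.
\]
Integrating~\eqref{eq:contr} over the remaining $\gamma$ yields $J\le o(1)K+(1-c_0)\tr\phi_1(V)$. Set $R=\tr\phi_0(V)+c_0\tr\phi_1(V)$, so that $c_0K\le R\le K$. Then
\begin{equation}
K-(1+\nu/p)J\ge(1-o(1))R.
\label{eq:R}
\end{equation}

\emph{Step 3 (noise and penalty).} On $\Omega$ we have $\Theta_{jk}=E_{jk}/y$ and $|Z_{jk}-A^\tau_{jk}|\le\lambda/y$. With $A=A^\tau+Z_0$, it follows that
\begin{equation}
\ip ZE+\lambda\|\Theta\|_1\ge\ip AE+2\lambda|\Theta_{12}|.
\label{eq:dual}
\end{equation}
If $\Theta$ vanishes on $\Omega$, the same holds with $A=Z_0$. In both cases $\|A\|_\op=o(\eta)$.

Because $\phi_0''\ge(1+\eta)^{-2}$ on $(1-\eta,1+\eta)$,
\[
R\ge(1+\eta)^{-2}\bigl(\tfrac12\|E_0\|_F^2+\eta\|E-E_0\|_*\bigr).
\]
The nuclear-norm term absorbs $\ip A{E-E_0}$. So for $a\in[\frac12,1]$,
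\[
\ip AE+aR\ge\ip A{E_0}+\tfrac a2(1+\eta)^{-2}\|E_0\|_F^2.
\]
Insert this, \eqref{eq:R}, and~\eqref{eq:dual} into~\eqref{eq:f2}, complete the square, and use $\|Z_0\|_F=o(1)$. The choice $a=\frac12$ leaves $(\frac12-o(1))R\ge cK$ and gives~\eqref{eq:M1}. The choice $a=1-o(1)$ gives~\eqref{eq:M2}.

\emph{Step 4 (scale).} Since $(p+\nu)\log(1+x)\ge\nu\log x$ and $\av q_i\le2$, we always have
\[
\Psi\ge\nu\av\log(\xi_i/q_i)\ge-C\log p.
\]
Let $f\le C_0$. Then~\eqref{eq:M1} gives $K\le C(G+\log p)=o(p)$ and $\Psi\le C(G+1)$. Pinsker's inequality for the eigenvalues of $V/p$ gives
\[
\av|q_i-1|\le2\|E\|_*/p\le2\sqrt{2K/p}=o(1).
\]
Let $\Psi^+(y)\le\Psi$ be obtained by replacing $q_i$ with $q_i^+=\max(q_i,1)$. By (a) and Cauchy--Schwarz, $\av p\xi_i/q_i^+=\nu+o(1)$. Put $y_1=\sqrt{p(G+1)}$, so that $G+1\ll y_1\ll p$. The inequality $\log(1+u)\ge u-u^2/2$ gives
\[
\Psi^+(y)\ge\nu\bigl((1-o(1))y-\log y\bigr)\qquad(0<y\le y_1).
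\]
The function $\Psi^+$ is convex in $\log y$, and $\Psi^+(1)\le C$. So $y\ge y_1$ would force $\Psi\ge\Psi^+(y_1)\gg G+1$, which is impossible. This proves~\eqref{eq:M3}. The bounds on $K$ and $\Psi$ confine $V$ and $y$ to compact sets.
\end{proof}

\subsection{Fits That Ignore the Noise}
Define
\[
g_\lambda(y)=\nu(y-\log y)+\log\frac{1-(\rho-\lambda/y)_+^2}{1-\rho^2}\ \ge\ \nu(y-\log y)\ \ge\ \nu.
\]

\begin{lemma}
\label{lem:reg}
(i) Suppose $f(\Theta)\le C_0$, and either $A^\tau=0$ or $\Theta$ vanishes on $\Omega$. Then $c\le y\le C$,
\[
f(\Theta)\ge g_\lambda(y)-o(1),\qquad \|\hS(\Theta)-y\Sigma\|_{\max}=o(1).
\]
(ii) Some $\Theta\in\mathcal{M}^{p,1}$, depending only on $\lambda$ and with $y=1+o(1)$, has $f(\Theta)\le g_\lambda(1)+o(1)$.

\noindent(iii) If $y\le1$ or $\lambda\ge\rho$, then $g_\lambda(y)-g_\lambda(1)\ge\phi(y)/3$.
\end{lemma}
\begin{proof}
(i) By~\eqref{eq:M1} and~\eqref{eq:M3}, $K\le C$ and $c\le y\le C$. So $V$ has spectrum in $[c,C]$ and $\|E\|_F\le C$. Part (c) of Lemma~\ref{lem:event} gives $J\le Cp\av(q_i-1)^2=o(1)$. Then~\eqref{eq:f2} and~\eqref{eq:dual} give
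\[
f\ge\nu(y-\log y)+K+2\lambda|\Theta_{12}|-o(1).
\]
Let $B$ and $\Sigma_2$ be the leading $2\times2$ blocks of $y\Theta$ and $\Sigma$. Fischer's determinant inequality gives $K\ge\tr(\Sigma_2B)-2-\log\det(\Sigma_2B)$. Let $\Sigma_2'$ have unit diagonal and off-diagonal entry $(\rho-\lambda/y)_+$. Then
\[
\tr(\Sigma_2B)+2(\lambda/y)|B_{12}|\ge\tr(\Sigma_2'B)\ge2+\log\det(\Sigma_2'B),
\]
which proves the bound on $f$. Next,
\[
\hS(\Theta)=y\,\Sigma^{1/2}\Bigl[\av\frac{p+\nu}{q_i+\xi_iy}\,s_is_i^\top\Bigr]\Sigma^{1/2},
\qquad \av\Bigl(\frac1{q_i+\xi_iy}-1\Bigr)^2=o(1).
\]
By Cauchy--Schwarz and (a), the bracket is entrywise $I+Z+o(1)=I+o(1)$. The rows of $\Sigma^{1/2}$ have bounded $\ell_1$ norm, so the last claim follows.

(ii) Apply~\eqref{eq:up} with $y=1$ and $\Theta=(\Sigma_2')^{-1}\oplus I$. Both inequalities for $B$ above are then equalities. Normalizing the trace changes $y$ by $\mathcal{O}(1/p)$.

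(iii) For $y\le1$, the last term of $g_\lambda(y)$ is at least that of $g_\lambda(1)$. For $y\ge1$ and $\lambda\ge\rho$, we have $(\rho-\lambda/y)_+\le\rho\min(1,\log y)$. That term therefore drops by at most
\[
\frac{\rho^2}{1-\rho^2}\log^2y\le\frac13\log^2y\le\frac23\phi(y).
\]
In both cases the first term increases by $\nu\phi(y)\ge\phi(y)$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:time}}
\label{app:B}
Minimizers exist and satisfy $f\le g_\lambda(1)+o(1)\le C$, by Lemmas~\ref{lem:master} and~\ref{lem:reg}(ii). We first record two tools.

\emph{Dense competitors.} For $y>0$ and $\tau=\lambda\sqrt N/y$, take $V=I-A^\tau$. Then
\[
\ip ZE+(\lambda/y)\|E\|_1=-\|A^\tau\|_F^2,\qquad \tr\phi(V)=(\tfrac12+o(1))\|A^\tau\|_F^2.
\]
The true edge contributes at most $C\lambda/y$ to the penalty. So~\eqref{eq:up} gives
\begin{equation}
\min f\le\nu\bigl((1+o(1))y-\log y\bigr)-(\tfrac12-o(1))G\,m_p(\tau)+C\tau/\sqrt N+o(1).
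\label{eq:dense}
\end{equation}
By~\eqref{eq:l0}, $\nu y\tau=\frac12Gc_\star\lambda/\lambda_0$. If $G\to\infty$, the choice $y=\max\{1,\lambda\sqrt N/\tau_\star\}$ yields
\begin{equation}
\frac2G\min f\le\frac{c_\star}{\tau_\star}\Bigl((1+o(1))\frac\lambda{\lambda_0}-1\Bigr)+o(1).
\label{eq:dense2}
\end{equation}

\emph{A criterion for bounded scale.} Suppose $f(\Theta)\le C$, $\lambda\ge c$, and
\begin{equation}
\frac{\lambda_0}{\lambda}\cdot\frac{\tau m_p(\tau)}{c_\star}\le1-c.
\label{eq:nocollapse}
\end{equation}
The left side equals $Gm_p(\tau)/(2\nu y)$. So~\eqref{eq:M2} and~\eqref{eq:M3} give $y\le C$. Then $\lambda/y\ge c>\|Z\|_{\max}$, hence $A^\tau=0$ and Lemma~\ref{lem:reg}(i) applies.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
In (ii) we have $\lambda_0/\lambda\le(1+\delta)^{-1/2}$, so~\eqref{eq:nocollapse} holds at every minimizer by Lemma~\ref{lem:event}(e). Lemma~\ref{lem:reg} gives $g_\lambda(y)\le g_\lambda(1)+o(1)$, hence $y\ge1-o(1)$. Thus $\hS_{12}=y\rho+o(1)>\lambda$, and the entries of $\hS$ at all other pairs are $o(1)$. The screening rule gives the true graph.

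For (iii), fix $Y>3$ with $\nu(y-\log y)>g_\lambda(1)+1$ for all $y\ge Y-1$. Minimize $f$ subject to $\frac12\le y\le Y$. On this set $A^\tau=0$, so Lemma~\ref{lem:reg} gives $1-o(1)\le y\le Y-1$. The constraint is inactive, and the point is a local minimizer. The same screening argument applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Here $G\ge cp^{2/3}$ and $\lambda_0\ge(1+\delta)\rho$. Take any sequence of data sets in the event of Lemma~\ref{lem:event}, of values $\lambda$, and of minimizers. It suffices to prove the claim along a subsequence on which $\tau\to\tau_\infty\in[0,\infty]$ and $\lambda/\lambda_0\to\beta\in[0,\infty]$.

\emph{Case 1 ($\tau_\infty=\infty$).} By~\eqref{eq:M2} and~\eqref{eq:M3}, $\min f\ge-o(G)$. So~\eqref{eq:dense2} forces $\beta\ge1$, and eventually $\lambda\ge(1+\delta/2)\rho$. Since $\tau m_p(\tau)\to0$, condition~\eqref{eq:nocollapse} holds. Lemma~\ref{lem:reg} now gives $y\to1$ and $\|\off\hS\|_{\max}=\rho+o(1)<\lambda$. By the screening rule, the graph is empty.

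\emph{Case 2 ($\tau_\infty<\infty$).} We first show that $\tau_\infty\le\tau_\star$. Suppose not. Then $m(\tau_\infty)<c_\star/\tau_\infty$, and $\beta$ is finite because $y\le CG$. By~\eqref{eq:M2} and~\eqref{eq:M3},
\[
\liminf\frac2G\min f\ \ge\ \frac{c_\star\beta}{\tau_\infty}-m(\tau_\infty)\ >\ \frac{c_\star}{\tau_\infty}(\beta-1)\ \ge\ \min\Bigl\{0,\frac{c_\star}{\tau_\star}(\beta-1)\Bigr\}.
\]
This contradicts either $\min f\le C$ or~\eqref{eq:dense2}.

Next, compare~\eqref{eq:M2} with~\eqref{eq:dense} at the minimizer's own $y\le CG$. This gives
\begin{equation}
\|E_0+A^\tau\|_F^2=o(G).
\label{eq:close}
\end{equation}
The matrix $W=E-E_0$ has $\|W\|_\op\le p$ and $\rank W\le CK/\eta^2\le Cp\eta^2/\log p$.

By Lemma~\ref{lem:event}(e), at least $(\pi_\star-o(1))p^2$ pairs of $\Omega$ have $\sqrt N|Z_{jk}|>\tau$. Suppose such a pair is not an edge. Then $E_{jk}=0$, and
\[
(E_0+A^\tau)_{jk}=Z_{jk}-W^\pm_{jk}\quad\text{for one of the matrices}\quad W^\pm=W\pm\tau N^{-1/2}\mathbf{1}\mathbf{1}^\top.
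\]
By~\eqref{eq:close}, this number exceeds $\vartheta/\sqrt N$ in modulus for only $o(p^2)$ pairs. By Lemma~\ref{lem:event}(f) applied to $W^\pm$, it is at most $\vartheta/\sqrt N$ for only $C\vartheta p^2$ pairs. Since $\vartheta$ is arbitrary, at least $(\pi_\star-o(1))p^2$ ordered pairs are edges.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
Work on the event of Lemma~\ref{lem:event} for each window and for the pooled sample. Suppose a minimizer has the true graph in every window. Let $f_t$ be its objective value in window $t$, normalized as in~\eqref{eq:f}. Constant sequences have no temporal cost, so
\[
\sum_tf_t\le T\min f\le Tg_\lambda(1)+o(1).
\]
Lemma~\ref{lem:reg}(i) shows that no $f_t$ is negative. So each $f_t$ is bounded, and $f_t\ge g_\lambda(y_t)-o(1)$.

Since $\min f\ge0$, inequality~\eqref{eq:dense2} forces $\lambda\ge(1+\delta/2)\rho$. Lemma~\ref{lem:reg} then gives $y_t\to1$ and $\|\off\hS_t\|_{\max}<\lambda$ for every $t$, where $\hS_t=\hS_t(\hT_t)$.

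Let $J_j$ be the diagonal matrix that flips the sign of coordinate $j$. Apply the maps $\Theta\mapsto\Theta\#(J_j\Theta J_j)$ for $j=1,\dots,p$ in turn to every $\hT_t$, and call the result $\Theta_t'$. It commutes with all $J_j$, so it is diagonal. By~\eqref{eq:mean}, these maps preserve determinants and increase neither diagonal entries nor distances between windows. Moreover,
\[
\ip{\hS_t}{\Theta_t'}\le\ip{\hS_t}{\ddiag\hT_t}<\ip{\hS_t}{\hT_t}+\lambda\|\hT_t\|_1.
\]
By~\eqref{eq:mm}, $F(\Theta')<F(\hT)$, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:rank}}
\label{app:C}
Put $\ell=\log p$. Suppose a minimizer $\hT$ has the graph $\{1,2\}$, and write $\hS=\hS(\hT)$. Every positive definite matrix with this graph lies in $\mathcal{M}^{p,1}$. So we may differentiate in the nonzero entries:
\[
(\hT^{-1})_{jj}=\hS_{jj},\qquad (\hT^{-1})_{12}=\hS_{12}+\lambda\operatorname{sign}\hT_{12}.
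\]
The entries $(\hT^{-1})_{12}$ and $\hT_{12}$ have opposite signs. Pairing the equations with the leading $2\times2$ block of $\hT$ gives $\lambda\|\hT\|_1\le2$. Hence
\begin{equation}
\lambda\le|\hS_{12}|,\qquad \ip{\hS}{\hT}=p-\lambda\|\hT\|_1\ge p-2.
\label{eq:kkt}
\end{equation}

We use the following fact twice. Let $M\ne0$ be a traceless symmetric $k\times k$ matrix, and let $2\le r\le2k$. Its negative eigenvalues sum to $-\frac12\|M\|_*$, and $\|M\|_*\ge\|M\|_F^2/\|M\|_\op$. Keeping the most negative ones gives a projector $\Pi$ of rank at most $r-1$ with
\begin{equation}
-\ip M\Pi\ge c\,\frac rk\,\frac{\|M\|_F^2}{\|M\|_\op}.
\label{eq:proj}
\end{equation}

\emph{Case 1 ($N\ge p\ell^2$).} Lemma~\ref{lem:reg} and~\eqref{eq:kkt} give $f(\hT)\ge0$ and $\lambda\le C$. Since $\|Z\|_F^2\ge G/2$, applying~\eqref{eq:proj} to $Z$ gives $\ip Z\Pi\le-cr\sqrt{p/N}$.

Take $V=I+\sigma\Pi$, where $\sigma$ is a small constant times $\sqrt{p/N}$. Then $\ip ZE+\tr\phi(V)\le-\gamma$ with $\gamma=c_1rp/N$. Take $y=\gamma/(4\nu)\ge1$. The resulting matrix $\Theta=(\Theta^\star+\sigma\Sigma^{-1/2}\Pi\Sigma^{-1/2})/y$ lies in $\Mpr$ and has $\|\Theta\|_1\le C(1+\sigma p\sqrt r)/y$. By~\eqref{eq:up},
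\[
f(\Theta)\le-\gamma/2+Cp/\sqrt\gamma+o(1).
\]
This is negative when $N\le crp^{1/3}$ with $c$ small, a contradiction.

\emph{Case 2 ($N<p\ell^2$).} Fix a set of $k=\min\{p-2,\max(r,N)\}$ nodes other than $1,2$. Then
\begin{equation}
r-2\le k,\qquad N\le2k\ell^2=o(k^{4/3}),\qquad k\ell^{13}\le r^{3/2}.
\label{eq:k}
\end{equation}
Write each $x_i$ as a scalar multiple of $z_i\sim\mathcal{N}(0,\Sigma)$. Let $\bar z_i$ be the restriction of $z_i$ to the chosen nodes, and let $H_{ii'}=\ip{\off\bar z_i\bar z_i^\top}{\off\bar z_{i'}\bar z_{i'}^\top}$. With high probability,
\begin{equation}
\max_{i,j}z_{ij}^2\le C\ell,\qquad \min_i\sum_{j\ge3}z_{ij}^2\ge\frac p2,\qquad \|\av\bar z_i\bar z_i^\top\|_\op\le C\Bigl(1+\frac kN\Bigr),\qquad H\succeq\frac{k^2}2I.
\label{eq:ev}
\end{equation}
Only the last bound needs an argument. The diagonal entries of $H$ are $(1+o(1))k^2$. In the expansion of $\E\tr(\off H)^4$, a term with four distinct indices equals $16\binom k2$. There are at most $2N^3$ other terms, each at most $\E H_{12}^4\le Ck^4$. The total is $o(k^8)$ by~\eqref{eq:k}, so $\|\off H\|_\op=o(k^2)$ with high probability.

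We have $\hS=\av\omega_iz_iz_i^\top$ with $0<\omega_i\le(p+\nu)/(z_i^\top\hT z_i)$. Put $\bar\omega=\av\omega_i$. By~\eqref{eq:ev} and~\eqref{eq:kkt}, both $\max_j\hS_{jj}$ and $\lambda$ are at most $C\bar\omega\ell$. Since $\hT_{jj}=1/\hS_{jj}$ for $j\ge3$, it follows that $\max_i\omega_i\le C\bar\omega\ell$.

Let $M$ be the restriction of $\off\hS$ to the chosen nodes. Then
\[
\|M\|_F^2=\frac{\omega^\top H\omega}{N^2}\ge\frac{k^2\bar\omega^2}{2N},\qquad
\|M\|_\op\le C\bar\omega\ell\Bigl(1+\frac kN\Bigr)\le C\bar\omega\ell^3\frac kN.
\]
So~\eqref{eq:proj} gives $-\ip M\Pi\ge c\bar\omega r/\ell^3$. Take $W=\sigma\Pi/\bar\omega$, where $\sigma$ is a small constant times $\ell^{-5}$. By~\eqref{eq:mm} and $\log(1+u)\ge u-u^2/2$,
\[
\cL(\hT+W)-\cL(\hT)\le\ip MW+C\bar\omega^2\ell^2\|W\|_F^2\le-\gamma,\qquad\gamma:=c_2r/\ell^8.
\]
Also $\lambda\|W\|_1\le C\ell\sigma k\sqrt r\le Ck\sqrt r/\ell^4$. Take $y=\gamma/(2\nu+4)\ge1$. The matrix $(\hT+W)/y$ lies in $\Mpr$. Lemma~\ref{lem:scale}, \eqref{eq:kkt}, and~\eqref{eq:k} give
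\[
f\bigl((\hT+W)/y\bigr)-f(\hT)\le-\gamma+(\nu+2)y+\frac{\lambda\|W\|_1}y\le-\frac{c_2r}{2\ell^8}+\frac{Cr}{\ell^9}<0,
\]
a contradiction.\hfill$\square$

\section{Proof of Theorem~\ref{thm:rate}}
\label{app:D}
Put $b=\sqrt{pr/N}$, $U_t=\hS_t(\Theta^\star)-\Sigma$, and $\bar U=T^{-1}\sum_tU_t$. The $U_t$ are centered. The variables $(p+\nu)\xi_i/(1+\xi_i)$ are scaled beta variables with mean $\nu$ and variance at most $2\nu$. Let $\zeta_t$ be their average in window $t$.

\emph{Step 1 (the event).} With high probability, for every window $t$ and all symmetric $B$,
\begin{equation}
\|U_t\|_\op\le C/\sqrt r,\qquad p\av(s_i^\top Bs_i)^2\le C\|B\|_F^2.
\label{eq:D1}
\end{equation}
The first bound is the matrix Bernstein inequality~\cite{tropp} for summands with norm and variance $\mathcal{O}(p)$. The second is~\eqref{eq:gram} with $n$ samples and $u=pT$. Since $\E\|\ddiag U_t\|_F^2\le Cp/n=o(1)$, Markov's and Chebyshev's inequalities also give
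\begin{equation}
\frac1T\sum_t\|\ddiag U_t\|_F^2\le1,\qquad \frac1T\sum_t\zeta_t^2\le C,\qquad \Bigl|\frac1T\sum_t\zeta_t-\nu\Bigr|\le\frac{p^{1/4}}{\sqrt N}=o(b).
\label{eq:D2}
\end{equation}

Finally, write $(I-P)\bar UP=N^{-1}\sum_iu_ia_i^\top$, where
\[
u_i=\frac{(I-P)s_i}{\|(I-P)s_i\|},\qquad a_i=\frac{p+\nu}{\sqrt2\,(1+\xi_i)}\,\|(I-P)s_i\|\,Ps_i.
\]
The $u_i$ are uniform on a sphere in $p-r$ dimensions and independent of the $a_i$. Given the $a_i$, the squared Frobenius norm of this matrix has mean $v=N^{-2}\sum_i\|a_i\|^2$ and variance at most $2v^2/(p-r)$. Each $\|a_i\|^2$ exceeds $cpr$ with probability at least $c$. So with high probability
\begin{equation}
\|\bar UP\|_F\ge c_3b.
\label{eq:D3}
\end{equation}

Let $\Delta_t=\hT_t-\Theta^\star$ and $e_t=\|\Delta_t\|_F$. Suppose that $T^{-1}\sum_te_t^2\le\kappa^2b^2$ for a small constant $\kappa$. Then every $e_t\le\kappa$, because $Tb^2\le1$. We show that $\|\bar UP\|_F\le C\kappa b$ with $C$ independent of $\kappa$, which contradicts~\eqref{eq:D3}.

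\emph{Step 2 (the factor part is stable).} Split every clique into three parts of size at least $k/5$. For $a=1,2,3$, let $X_a\in\R^{p\times r}$ contain the normalized indicators of the $a$-th parts. Then $X_3^\top PX_2$ is diagonal with entries at least $1/5$.

If $\rank L\le r$ and $\|\off(L-P)\|_F\le1/10$, then $X_3^\top LX_2$ has an inverse of norm at most $10$, and
\[
L=LX_2\,(X_3^\top LX_2)^{-1}X_3^\top L.
\]
On the rows and columns of the first parts, the right side involves only off-diagonal entries of $L$. Permuting the three parts shows that $L$ is a $C$-Lipschitz function of $\off L$ in Frobenius norm. With $\delta_t=d(\hT_t,\hT_{t+1})$, we obtain
\begin{equation}
\|\hat L_t-P\|_F+\|\hat D_t-I\|_F\le Ce_t,\qquad \|\hat L_{t+1}-\hat L_t\|_F\le C\delta_t.
\label{eq:D4}
\end{equation}

\emph{Step 3 (the penalty is weak).} By~\eqref{eq:crit}, $\ip{M_t}{\hT_t}=0$. The temporal term is invariant under a common rescaling, so $\sum_t\ip{\mathcal{G}_t}{\hT_t}=0$. For $i$ in window $t$, put $\alpha_i=s_i^\top\Sigma^{1/2}\Delta_t\Sigma^{1/2}s_i$, so that $|\alpha_i|\le e_t$. Then
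\[
p-\ip{\hS_t(\hT_t)}{\hT_t}=\av\frac{(p+\nu)\xi_i}{1+\xi_i+\alpha_i}-\nu\le(1+2e_t)\zeta_t-\nu.
\]
Summing over $t$ and using~\eqref{eq:D2} gives $\frac\lambda T\sum_t\ip{\Gamma_t}{\hT_t}\le C\kappa b$ for large $p$.

At least $2pk/3$ off-diagonal entries of $\Theta^\star$ equal $1/k$. At most $4k^2\kappa^2\le pk/3$ of them fall below $1/(2k)$ in $\hT_t$. Hence, with the convention $1/0=\infty$,
\[
\ip{\Gamma_t}{\hT_t}\ge\frac p6\tanh\frac1{2k\varepsilon}\ge c\min\{p,r/\varepsilon\}.
\]
On the other hand, $\|\Gamma_t\|_F\le\min\{p,(\sqrt r+1)/\varepsilon\}$, and the same bound holds for any $\Gamma^\star\in\partial h_\varepsilon(\Theta^\star)$. Therefore
\begin{equation}
\lambda\|\Gamma^\star\|_F+\lambda\max_t\|\Gamma_t\|_F\le C\kappa b.
\label{eq:D5}
\end{equation}

\emph{Step 4 (the temporal forces nearly cancel).} Convexity of $-\log\det$, the bound $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$, and~\eqref{eq:D1} give
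\[
\cL_t(\hT_t)-\cL_t(\Theta^\star)\ge\ip{U_t}{\Delta_t}-Ce_t^2.
\]
By~\eqref{eq:D4} and $\rank(\hat L_t-P)\le2r$,
\[
|\ip{U_t}{\Delta_t}|\le C\bigl(\sqrt r\,\|U_t\|_\op+\|\ddiag U_t\|_F\bigr)e_t.
\]
Combine these with $F(\hT)\le F(\Theta^\star,\dots,\Theta^\star)$, convexity of $h_\varepsilon$, \eqref{eq:D1}, \eqref{eq:D2}, and~\eqref{eq:D5}. The result is $\frac\mu T\sum_t\delta_t^2\le C\kappa b$.

Let $\hT_{t+1}X=\hT_tX\Lambda$ with $X^\top\hT_tX=I$ and $\Lambda$ diagonal. The two partial gradients of $\delta_t^2$ are $-2X\log(\Lambda)X^\top$ and $2X\Lambda^{-1}\log(\Lambda)X^\top$ \cite[Prop.~IV.4]{ps}. Each has Frobenius norm at most $C\delta_t$, and their sum has norm at most $C\delta_t^2$. With~\eqref{eq:D4}, this yields
\begin{equation}
\frac\mu T\Bigl\|\sum_t\mathcal{G}_t\hat L_t\Bigr\|_F\le\frac{C\mu}T\sum_t\delta_t^2\le C\kappa b.
\label{eq:D6}
\end{equation}

\emph{Step 5 (assembly).} For symmetric $B$, Cauchy--Schwarz and~\eqref{eq:D1} give
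\[
|\ip{\hS_t(\hT_t)-\hS_t(\Theta^\star)}B|\le Cp\av|\alpha_i|\,|s_i^\top\Sigma^{1/2}B\Sigma^{1/2}s_i|\le Ce_t\|B\|_F.
\]
Also $\|\hT_t^{-1}-\Sigma\|_F\le Ce_t$ and $\|U_t(\hat L_t-P)\|_F\le Ce_t$. So $(\hS_t(\hT_t)-\hT_t^{-1})\hat L_t$ is within $Ce_t$ of $U_tP$. Averaging the equations $M_t\hat L_t=0$ over $t$, and using~\eqref{eq:D5} and~\eqref{eq:D6}, gives $\|\bar UP\|_F\le C\kappa b$. This contradicts~\eqref{eq:D3} for small $\kappa$.\hfill$\square$

\end{document}
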